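# Depth Does Not Buy Arity

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network on sets has arity $k$ if each of its messages involves $k$ elements. Deep Sets have arity one, transformers have arity two, and $k$-ary Janossy pooling continues the sequence. Known separations between arities concern a single round of pooling, which leaves open whether a deep network can do without the extra arity.

We determine the cost of doing without it. To reproduce one $(k+1)$-ary pooling of $n$ elements, a $k$-ary network of unrestricted depth needs to pool $\Theta(n)$ scalar channels if $k=1$, $\Theta(\sqrt n)$ if $k=2$, and $\Theta(n^{1/(k+1)})$ if $k\ge3$. Below this width, every architecture has an error that no choice of weights removes. The lower bounds allow real weights of unlimited precision and feedforward blocks of any size. They also hold over a finite vocabulary, with its size in place of $n$. For softmax transformers, the total width needed to reproduce one third-order attention head is $\Theta(n^{2/3})$. Finally, the hierarchy is strict within ReLU networks with sum and mean pooling, where one neuron of arity $k+1$ defeats every architecture of arity $k$.

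## 1 Introduction

Most neural networks for sets are built from one operation: evaluate a learned function on all $k$-tuples of input elements, and pool the results. This is $k$-ary Janossy pooling [Murphy et al., 2019]. Deep Sets [Zaheer et al., 2017] use $k=1$. Relation networks [Santoro et al., 2017] and self-attention use $k=2$. Third-order attention [Clift et al., 2020; Sanford et al., 2023] uses $k=3$. Each step up multiplies the number of messages by the input length, so we would like to know when the step is needed.

A network does not stop after pooling once. It passes the pooled values through feedforward blocks, forms new messages from them, and pools again. Already in the second round, a message between two elements can depend on the whole input. It is therefore conceivable that a narrow but deep network of low arity can do the work of a network of higher arity. The existing separations do not exclude this, for two reasons.

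1. They treat one round. Murphy et al. [2019] separate the arities for the pooled function itself, before any decoder is applied. Zweig and Bruna [2022] separate arity one from arity two, and Sanford et al. [2023] separate arity two from arity three, each for a single pooling layer. The latter conjecture that depth does not close the gap.
2. They restrict the computation around the pooling. The decoder is absent, or the activations are analytic, or the precision or size of the feedforward blocks is charged in the bound.

This paper answers the following question: *with unrestricted depth, precision and feedforward size, how much must a $k$-ary network pool in order to reproduce one pooling of arity $k+1$?*

### 1.1 Our Contribution

The *width* of a network is the number of scalar channels it pools, summed over all layers. Put
$$\gamma_1=1,\qquad \gamma_2=\tfrac12,\qquad \gamma_k=\tfrac1{k+1}\quad(k\ge3).$$

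- **Width can replace arity.** In Section 3 we compute any $(k+1)$-ary average with a $k$-ary network of width $O(M^{\gamma_k})$, where $M$ bounds the number of distinct input elements.
- **Nothing less will do.** In Section 4 we prove a matching lower bound for one explicit classifier. It holds for $n$ real inputs, even with positional encodings. It also holds for long inputs over a vocabulary of $M$ tokens, even if the weights are chosen anew for each length. Hence the Janossy hierarchy is strict at every level, whatever the depth.
- **Transformers pay more.** In Section 5 we show that the optimal width of a softmax transformer that reproduces a third-order attention head is $\Theta(n^{2/3})$.
- **One ReLU is enough.** In Section 6 we separate consecutive arities within ReLU networks, using a single neuron as the target.

In all our lower bounds the architecture is fixed first. We then obtain a positive error, or a length beyond which the architecture fails, and we give no numerical estimate for either. Some dependence on the architecture is unavoidable: at a fixed length and accuracy, large enough feedforward blocks can pack a rounded input into one pooled number. In particular, we do not prove the bounded-precision conjecture of Sanford et al. about their task Match3.

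The proofs are in the appendix.

### 1.2 Related Work

Wagstaff et al. [2022] prove that universality of Deep Sets requires a latent dimension that grows with the input length, and they raise the corresponding question for higher arities. Syed et al. [2026] give such bounds for $k$-ary Janossy pooling. These results concern universality and do not compare consecutive arities. The separation of Zweig and Bruna [2022] is quantitative in the error, which ours is not, but it covers one pooling of arity one. Kozachinskiy et al. [2025] prove lower bounds for one-layer transformers of infinite precision. Chen et al. [2024] prove multi-layer lower bounds for composition tasks, using causal masking and bounded precision. To our knowledge, no separation of all consecutive arities at unrestricted depth was known, and no tight bound on its size.

Several of our tools have a history. Counting derivatives to rule out superpositions goes back to Hilbert's thirteenth problem, and Abelson [1980] used derivatives to bound smooth communication. Transcendence degree is a classical measure in algebraic complexity [Bürgisser et al., 1997], and perturbing a function to remove a multiple zero appears in [Bürgisser, 2004]. We use the Lagrangian form of backpropagation [LeCun, 1988]. Our upper bounds adapt the block partition of Dolev et al. [2012]. Section 6 describes a ReLU network on repeated elements by finitely many polynomials in the multiplicities, as in [Rosenbluth et al., 2023; Khalife and Basu, 2023]. It combines this with a Ramsey argument of the kind introduced by Chandra et al. [1983].

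## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $[a..b]=\{a,\dots,b\}$. Throughout, $k\ge1$ is fixed, $d=k+1$, and the constants in $O,\Omega,\Theta$ depend only on $k$. An *input* is a sequence $x=(x_1,\dots,x_n)$ of *tokens* in $\mathbb R^D$. A *box* is a nonempty product of bounded open intervals.

### 2.1 Tame Functions

Fix an o-minimal expansion of the real field in which $\exp$ is definable. A set or function is *tame* if it is definable in this structure, with real parameters. One may take the Pfaffian closure of the real field [Speissegger, 1999]. Then every finite feedforward network built from arithmetic, comparisons, ReLU, GELU, SiLU, tanh and layer normalization is a tame function of its weights and arguments. Tame functions need not be continuous. The sine and floor functions on all of $\mathbb R$ are not tame.

### 2.2 Networks of Arity $k$

A *face* of a tuple $v\in[n]^k$ is a $(k-1)$-tuple whose entries are taken from $v$, with repetitions allowed.

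A *$k$-ary architecture* of *width* $s\ge1$ consists of tame functions $\varphi_1,\dots,\varphi_s,\rho$ and poolings $\mathrm{agg}_t\in\{\mathrm{sum},\mathrm{mean},\max\}$. Given a real weight vector $\theta$, it computes, for $t=1,\dots,s$ and $u\in[n]^{k-1}$,
$$h_t(u)=\mathop{\mathrm{agg}_t}_{j\in[n]}\ \varphi_t\big(\theta,\ x_{(u,j)},\ h_{<t}[(u,j)]\big).$$
Here $x_v$ lists the tokens of $v$, and $h_{<t}[v]$ lists the values of all earlier channels on all faces of $v$. The output is $\rho(\theta,x_1,h_1(u_0),\dots,h_s(u_0))$, where $u_0=(1,\dots,1)$. The network *accepts* if its output is positive.

In a *positional* architecture, $n$ is fixed and $\varphi_t$ may also depend arbitrarily on the indices $(u,j)$. This covers positional encodings and masks.

Every channel may use all earlier ones, so the depth can be as large as $s$. Computation between poolings is free. A $k$-ary Janossy pooling with latent dimension $m$ has width at most $km$, by summing out one index at a time. Restricting its sum to distinct indices costs a constant factor, by inclusion–exclusion. A softmax or hard attention head with value dimension $m$ has arity two and width $O(m)$.

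### 2.3 Two Classifiers

For $\psi:(\mathbb R^D)^d\to\mathbb R$, define
$$\operatorname{avg}_\psi(x)=n^{-d}\sum_{i\in[n]^d}\psi(x_{i_1},\dots,x_{i_d}).$$
We use two classifiers on scalar tokens.

- $\mathrm{EXP}_d$ accepts if and only if $\operatorname{avg}_\psi(x)>2$, where $\psi(a)=\exp(a_1a_2\cdots a_d)$.
- $\mathrm{RELU}_d$ accepts if and only if $\operatorname{avg}_\psi(x)>1$, where $\psi(a)=\mathrm{ReLU}(a_1+\dots+a_d)$.

Each is computed, at all lengths, by one $d$-ary Janossy pooling with latent dimension one.

## 3 Width Can Replace Arity

A $k$-ary network can copy blocks of the input to its $(k-1)$-tuples, so that any $k+1$ tokens are visible to some message. For $k\ge3$, the work can be spread evenly over all $k$-tuples. For $k=2$, two of any three tokens have to be stored at the same position. This accounts for the different exponent.

**Theorem 3.1.** *Let $\psi:(\mathbb R^D)^{k+1}\to\mathbb R$ be tame and let $M\ge1$. There is a $k$-ary network of width $O(DM^{\gamma_k})$ that outputs $\operatorname{avg}_\psi(x)$ on every input $x$, of any length, with at most $M$ distinct tokens.*

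## 4 Nothing Less Will Do

A network need not copy tokens. It may send arbitrary nonlinear summaries of them, over many rounds. We show that this saves only a constant factor. The proof has three steps.

1. The derivatives of order at most $d$ of a smooth $k$-ary network are rational functions of few quantities.
2. The resulting algebraic relations also hold on the decision boundary of a tame network, and on every limit of such boundaries.
3. The boundary of $\mathrm{EXP}_d$ has too many algebraically independent derivatives to satisfy these relations.

### 4.1 Real-Valued Tokens

**Theorem 4.1.** *There is $c>0$, depending only on $k$, with the following property. For every $n$ and every positional $k$-ary architecture of width at most $cn^{\gamma_k}$, there is $\varepsilon>0$ such that every choice of weights disagrees with $\mathrm{EXP}_{k+1}$ on an entire ball of radius $\varepsilon$ in $[0,2]^n$.*

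In particular, the error probability under the uniform distribution is bounded away from zero over all weights.

### 4.2 Finite Vocabulary

The lower bound does not need a continuum of tokens. In a long input, the frequencies of the tokens take over the role of the real variables.

**Theorem 4.2.** *There are $c>0$, depending only on $k$, and vocabularies $X_M\subset[0,2]$ of size $M$, with the following property. For every $k$-ary architecture of width at most $cM^{\gamma_k}$, there is $n_0$ such that for each $n\ge n_0$, no choice of weights computes $\mathrm{EXP}_{k+1}$ on $X_M^n$.*

Theorems 3.1, 4.1 and 4.2 give the exact order of the cost.

**Corollary 4.3.** *The least width of a $k$-ary network that computes $\mathrm{EXP}_{k+1}$ is $\Theta(n^{\gamma_k})$ on $[0,2]^n$, and $\Theta(M^{\gamma_k})$ on inputs of all lengths over $X_M$.*

Taking $M$ large compared with a given width gives strictness.

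**Corollary 4.4.** *For every $k$, one $(k+1)$-ary Janossy pooling computes a classifier that no $k$-ary architecture computes at all lengths, even with separate weights for each length.*

## 5 Transformers Pay More

The messages of a transformer have a special form, and this raises the exponent. A *transformer architecture* on $n$ positions is a sequence of heads. Each head outputs, at position $i$,
$$\frac{\sum_j \exp(\langle Q_i,K_j\rangle+\beta_{ij})\,V_j}{\sum_j \exp(\langle Q_i,K_j\rangle+\beta_{ij})}.$$
The vectors $Q_i,K_i,V_i$, and the final output at $i$, are tame functions of the weights, the position $i$, the token $x_i$, and the outputs of earlier heads at $i$. Each $\beta_{ij}$ is either a weight or the constant $-\infty$, and no row is fully masked. The *total width* is the sum of the key and value dimensions of all heads. We place no bound on the residual stream or on the feedforward blocks.

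The target is a third-order head with scalar keys and values. On tokens $(a_i,b_i)\in[0,2]\times[0,1]$, it outputs
$$\mathrm{Att}_i=\frac{\sum_{j,l}\exp(a_ia_ja_l)\,b_jb_l}{\sum_{j,l}\exp(a_ia_ja_l)}.$$

**Theorem 5.1.**

1. *A two-layer transformer of total width $O(n^{2/3})$ computes $\mathrm{Att}$ on inputs of length $n$.*
2. *There is $c>0$ such that for every transformer architecture of total width at most $cn^{2/3}$, there is $\delta>0$ for which every choice of weights misses $\mathrm{Att}$ by at least $\delta$ at some input and position.*

## 6 One ReLU Is Enough

The preceding lower bounds use the transcendence of the exponential function. They leave open whether ReLU networks of arity $k+1$ are stronger than ReLU networks of arity $k$. We prove this by a different argument.

A *ReLU architecture* is a $k$-ary architecture with sum and mean poolings, whose functions $\varphi_t,\rho$ are circuits of affine gates with trainable weights and ReLU gates. We also allow product gates, so ReLU attention and bilinear gating are included.

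**Theorem 6.1.** *For every $k$-ary ReLU architecture, there are a finite vocabulary $X\subset[-(k+1),1]$ and a number $n_0$ such that for each $n\ge n_0$, no choice of weights computes $\mathrm{RELU}_{k+1}$ on $X^n$.*

Once we fix which ReLUs are active at which tuples, each gate is a polynomial in the token frequencies. A correct classifier forces a limit of such polynomials to be divisible by the polynomial of the target. We then find $k+1$ tokens whose sum can be moved through zero without changing the fixed activations at any $k$-tuple. The target has a kink there and the gate does not, which contradicts divisibility.

## A Proofs

Each theorem is recalled briefly before its proof.

### Proofs for Section 3

**Theorem 3.1.** *Width $O(DM^{\gamma_k})$ suffices for $\operatorname{avg}_\psi$ on inputs with at most $M$ distinct tokens.*

*Proof.* One pooling computes $n$, so it suffices to compute the unnormalized sum. Call a distinct token together with its multiplicity a *record*. The sum equals the sum of $\psi$ over all $d$-tuples of records, each weighted by the product of its multiplicities.

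For $k=1$, extract the distinct tokens in decreasing lexicographic order. Each coordinate takes one max pooling: a position that is still eligible sends $a/(1+|a|)$, where $a$ is its coordinate, and every other position sends $-2$. One sum gives the multiplicity. After $(D+1)M$ poolings, the decoder knows all records.

Let $k\ge2$. Three poolings give each position its multiplicity, its rank among the distinct tokens, and their number:
$$c_i=\sum_j[x_j=x_i],\qquad r_i=\sum_j\frac{[x_j\le_{\rm lex}x_i]}{c_j},\qquad m=\sum_j\frac1{c_j}.$$
Dividing later messages by $c_j$ turns sums over positions into sums over records. We may therefore assume that there are $m\le M$ positions, each holding one record and knowing its rank. Case distinctions on $m$ and on ranks are finite, and hence tame.

Let $e=1/\gamma_k$ and $q=\lceil m^{1/e}\rceil$. Pad to $q^e\le2^em$ positions with records of multiplicity zero. Each real position simulates at most $2^e$ positions, which multiplies the width by a constant. With $D+1$ poolings, every $(k-1)$-tuple can fetch a record whose rank is any prescribed function of the ranks in that tuple.

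For $k=2$, split the $q^2$ records into $q$ blocks of size $q$. Assign the ordered pairs of blocks bijectively to the positions, and let each position fetch its two blocks. The message at $(u,j)$ is the total of all terms whose first two arguments lie in the respective blocks of $u$ and whose third argument is record $j$. Two poolings add up these messages.

For $k\ge3$, write ranks with $k+1$ digits in base $q$. Split the records into $q^k$ blocks of size $q$, named by words of $k$ digits. Concatenate the ranks in a $k$-tuple $v$, and cut the result into $k+1$ consecutive words of length $k$. This is a bijection from $k$-tuples of positions to $(k+1)$-tuples of blocks. Each word meets at most $2\le k-1$ entries of $v$, so it is determined by a face of $v$. After $(k+1)q$ fetches, every $v$ sees all its $k+1$ blocks on its faces. Its message is the total of their terms, and $k$ poolings add up the messages. ∎

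### Proofs for Section 4

We use the following facts about tame sets [van den Dries, 1998; van den Dries and Miller, 1996]. Fix $r=d+2$.

- **(T1)** Tameness is preserved by first-order definitions. A tame subset of $\mathbb R$ is a finite union of points and intervals. A tame function of one variable has one-sided limits in $[-\infty,\infty]$.
- **(T2)** A tame family of nonempty sets has a tame choice function.
- **(T3)** The domain of a tame function has a finite partition into tame *cells*. Up to the order of coordinates, each cell is the graph of a $C^r$ map over an open set, and on it the function is $C^r$ in the free coordinates. Thus the function on a cell has a tame $C^r$ extension to a neighbourhood, and the cell is locally the zero set of a tame $C^r$ function.
- **(T4)** By *shrinking* a box $U$ to a smaller box, we can achieve any of the following:
  - $U$ lies in one part of a given finite tame partition;
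  - a given tame function on $U$ is $C^r$, and is bounded away from zero if it is positive;
  - a given tame function on $U\times(0,1)$ is $C^r$ on $U\times(0,\varepsilon_0)$ for some $\varepsilon_0>0$;
  - a given tame subset of $\mathbb R\times U$ with empty interior has finite fibres over $U$.

By (T2) and (T4), if a tame property holds at each $z\in U$ for all small $\varepsilon$, then after shrinking it holds on $U\times(0,\varepsilon_0)$ for a single $\varepsilon_0>0$.

**Lemma A.1.** *Let $(f_\varepsilon)$ be a tame family of functions on a box $U$ that converges pointwise to $f:U\to\mathbb R$ as $\varepsilon\to0^+$. After shrinking $U$, the function $f$ and all $f_\varepsilon$ with small $\varepsilon$ are $C^r$, and all partial derivatives of order at most $d$ converge pointwise.*

*Proof.* Smoothness is given by (T4). By (T1), the limit $\ell(z)=\lim_\varepsilon\partial_i(f_\varepsilon-f)(z)$ exists. Suppose that $\ell\neq0$ on a box. Then, on a smaller box and for all small $\varepsilon$, the derivative $\partial_i(f_\varepsilon-f)$ has a fixed sign and is bounded away from zero. Integrating along a segment in direction $i$ contradicts convergence at its endpoints. So $\ell=0$ after shrinking. Repeat this for each derivative in turn. ∎

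**Systems.** A *system* with $M$ nodes and width $s$ has an input $w\in\mathbb R^M$, equations
$$h_t(u)=\sum_{j\in[M]}f_{t,(u,j)}\quad\text{or}\quad h_t(u)=\max_{j\in[M]}f_{t,(u,j)}\qquad(t\in[s],\ u\in[M]^{k-1}),$$
and the output $\sum_{v\in[M]^k}f_{s+1,v}$. Each *local function* $f_{t,v}$ depends only on the $w_i$ with $i$ in $v$, and on $h_{<t}[v]$. A system is *smooth* on an open set if it uses only sums, and its local functions are $C^r$ near the arguments they receive there.

Write $w=(w_1,z)$. Let $\mathcal T$ be the set of $d$-element subsets of $[2..M]$. For $T\in\mathcal T$, put $\partial_T=\prod_{i\in T}\partial_i$, and for a function $b(z)$ put $Jb=(\partial_Tb)_{T\in\mathcal T}$.

**Lemma A.2.** *There are a closed set $\mathcal V\subseteq\mathbb R^{\mathcal T}$ and an integer*
$$N=\begin{cases}O(Ms+s^2)&k=1,\\ O(M^2s^2)&k=2,\\ O(M^ks^{k+1})&k\ge3,\end{cases}$$
*both depending only on $k,M,s$, such that:*

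1. *the coordinates of each point of $\mathcal V$ have transcendence degree at most $N$ over $\mathbb Q$;*
2. *if $g$ is the output of a smooth system, $b$ is $C^r$ on a box, $g(b(z),z)$ is constant, and $\partial_1g(b(z),z)\ne0$, then $Jb(z)\in\mathcal V$.*

*Proof.* Introduce a multiplier $\lambda_t(u)$ for each equation, put $y=(h,\lambda)$, and define
$$L(w,y)=\sum_vf_{s+1,v}+\sum_{t,u}\lambda_t(u)\Big(\sum_jf_{t,(u,j)}-h_t(u)\Big).$$
The equations $\partial_\lambda L=0$ are those of the system. The equations $\partial_hL=0$ are linear and triangular in $\lambda$. So $\partial_yL=0$ has a unique solution $y(w)$, and
$$g(w)=L(w,y(w)),\qquad \nabla g(w)=(\partial_wL)(w,y(w)).\tag{1}$$
The Hessian of $L$ in $y$ has the form $\begin{pmatrix}*&A^\top\\A&0\end{pmatrix}$, where $A$ is triangular with diagonal entries $-1$. It is therefore invertible.

Differentiate $\partial_yL(w,y(w))=0$ up to $d-1$ times. This expresses the derivatives of $y$ of orders $1,\dots,d-1$ through those of $L$ of orders at most $d$. By (1), the derivatives of $g$ of orders $1,\dots,d$ are then fixed rational functions, over $\mathbb Q$, of the derivatives of $L$ of orders at most $d$. The denominators are powers of the Hessian determinant.

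We count the parameters. The function $L$ is a sum over $k$-tuples $v$. The term of $v$ involves only $O(s)$ variables: the inputs of $v$, and the channels and multipliers on its faces. Hence only $O(M^ks^d)$ derivatives of order at most $d$ can be nonzero. This is the bound for $k\ge3$.

For $k=1$ we have $d=2$, there are $2s$ variables in $y$, and $\partial_{w_i}\partial_{w_j}L=0$ for $i\ne j$. This leaves $O(Ms+s^2)$ parameters.

For $k=2$ we use different parameters. Let $\xi$ be the differential of $w\mapsto(w,y(w))$. Second derivatives of this map point in $y$-directions. For every $y$-direction $\eta$, the equation $\partial_yL=0$ and its derivative give $DL[\eta]=0$ and $D^2L[\eta,\xi\zeta]=0$ for all $\zeta\in\mathbb R^M$. Therefore
$$D^2g[\zeta,\zeta]=D^2L[\xi\zeta,\xi\zeta],\qquad D^3g[\zeta,\zeta,\zeta]=D^3L[\xi\zeta,\xi\zeta,\xi\zeta].$$
Each variable of $L$ belongs to one node, and each node has $2s+1$ variables. Every monomial of $D^3L$ involves at most two nodes, so two of its three variables belong to the same node. Collecting terms gives
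$$D^3g[\zeta,\zeta,\zeta]=\sum_{i\in[M]}\ \sum_{\alpha,\beta\text{ variables of }i}(\xi\zeta)_\alpha\,(\xi\zeta)_\beta\,\ell_{\alpha\beta}(\zeta)$$
with linear forms $\ell_{\alpha\beta}$. Take as parameters the entries of $\xi$, the coefficients of these forms, and the first and second derivatives of $g$. There are $O(M^2s^2)$ of them.

In every case, implicit differentiation now expresses $Jb$ by fixed rational functions over $\mathbb Q$ of $N$ parameters, with denominators that do not vanish at the point in question. Any $N+1$ of these rational functions satisfy a nonzero polynomial relation over $\mathbb Q$. Choose one relation for each set of $N+1$ coordinates, and let $\mathcal V$ be their common zero set. ∎

**Lemma A.3.** *Let $F$ be the output of a system with tame local functions. Let $b$ be a tame $C^r$ function on a box $U$ whose graph $Z=\{(b(z),z)\}$ lies in the boundary of $\{F>0\}$. Then $Jb(z)\in\mathcal V$ for all $z\in U$.*

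*Proof.* Since $Jb$ is continuous and $\mathcal V$ is closed, it suffices to find one such $z$ in every sub-box. We may therefore shrink $U$ freely.

Fix cells for all local functions as in (T3). We view the evaluation as a finite sequence of *tests*. For $t=1,\dots,s+1$, first test which cell contains the argument of each $f_{t,v}$. Then, for each maximum in channel $t$, test the signs of all differences of its messages. Finally, test the sign of $F$.

If all tests before a given one are constant on an open set, then the values computed so far agree there with those of a smooth system. To see this, replace each local function by its extension from the relevant cell, keep only a winning message in each maximum, and set the functions not yet needed to zero.

The last test is not locally constant in $\mathbb R^M$ at any point of $Z$. Shrink $U$ so that all tests are constant on $Z$, and so that the first test that is not locally constant is the same at every point of $Z$. Work in a neighbourhood of one point of $Z$ on which all earlier tests are constant.

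If this first test is a sign test, let $g$ be the tested quantity. If it is a cell test, let $g$ be a local defining function of the cell, applied to the tested argument. In both cases $g$ is tame and is the output of a smooth system. It vanishes on $Z$, and it does not vanish identically near any point of $Z$.

By (T1), for each $z$ and each sign, the function $\tau\mapsto g(b(z)\pm\tau,z)$ is either zero or has a nonzero derivative for all small $\tau>0$. Shrink $U$ so that the alternative, and the sign of the derivative, are the same for all $z$ on a common interval $(0,\tau_0]$. The function cannot be zero on both sides, since $g$ would then vanish near a point of $Z$. By symmetry, assume that $\partial_1g(b(z)+\tau,z)>0$ for $0<\tau\le\tau_0$.

Shrink once more so that $g(b(z)+\tau_0,z)$ is bounded away from zero. For small $\varepsilon>0$, the equation $g(b_\varepsilon(z),z)=\varepsilon$ has a unique solution in $(b(z),b(z)+\tau_0)$. These solutions form a tame family of $C^r$ functions that converges pointwise to $b$. Lemma A.2 gives $Jb_\varepsilon\in\mathcal V$, and Lemma A.1 gives $Jb\in\mathcal V$ on a smaller box. ∎

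**Lemma A.4.** *Let $F_\theta$ be the outputs of a tame family of systems with $M$ nodes and width $s$. Let $P$ be tame and analytic on an open box $\Omega$, with $P(w^*)=0$ and $\partial_1P(w^*)>0$ at some $w^*\in\Omega$. Suppose that for every $\varepsilon>0$ there is $\theta$ such that every $\varepsilon$-ball in $\Omega$ contains a point at which $F_\theta>0\iff P>0$. Then there are a box $U$ and a function $b$ on $U$, with graph in $\Omega$, such that for every $z\in U$ the numbers $\partial_TP(b(z),z)$, $T\in\mathcal T$, have transcendence degree at most $N+O(M^k)$.*

*Proof.* Near $w^*$, the zero set of $P$ is the graph of a tame analytic function $b$ on a box $U$, and $P$ changes sign across it. By (T2), choose the weights in the hypothesis as a tame function $\theta(\varepsilon)$.

Let $W$ be the set of points that $\theta(\varepsilon)$ misclassifies for all small $\varepsilon$. If $W$ contained a box, a smaller box would be misclassified for all $\varepsilon<\varepsilon_0$, contrary to the choice of $\theta(\varepsilon)$. So, after shrinking, $W$ has finite fibres over $U$. By (T1), each point outside $W$ is classified correctly for all small $\varepsilon$.

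For each $z\in U$ there are such points arbitrarily close to $b(z)$ on both sides. Hence the set $\{w_1:F_{\theta(\varepsilon)}(w_1,z)>0\}$ has boundary points that tend to $b(z)$. Let $b_\varepsilon(z)$ be its boundary point nearest to $b(z)$, taking the smaller one in a tie. After shrinking, this is a tame family of $C^r$ functions on $U$ that converges pointwise to $b$. Lemma A.3 gives $Jb_\varepsilon\in\mathcal V$. Lemma A.1 then gives $Jb\in\mathcal V$ on a smaller box.

Finally, apply $\partial_T$ to the identity $P(b(z),z)=0$. This expresses $\partial_TP$ as an integer polynomial in $\partial_Tb$ and in the numbers $\partial_Sb$ and $\partial_1^e\partial_SP$ with $S\subsetneq T$ and $e\le d$. Over all $T$, there are only $O(M^k)$ numbers of the last two kinds. ∎

We also need a supply of independent numbers. The Lindemann–Weierstrass theorem states that the exponentials of $\mathbb Q$-linearly independent algebraic numbers are algebraically independent [Baker, 1975]. Square roots of distinct squarefree integers are $\mathbb Q$-linearly independent. Together these facts give:

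**(LW)** *If each $a_j$ is a positive rational multiple of $\sqrt{p_j}$, for distinct primes $p_j$, then the numbers $\exp(\prod_{j\in T}a_j)$ with $|T|=d$ are algebraically independent.*

**Theorem 4.1.** *At width at most $cn^{\gamma_k}$, every choice of weights misclassifies a ball of a fixed radius.*

*Proof.* A positional architecture of width $s$ is a tame family of systems with $M=n$ and $w=x$. On $\Omega=(0,2)^n$, let
$$P(x)=\sum_{i\in[n]^d}\exp(x_{i_1}\cdots x_{i_d})-2n^d.$$
This function vanishes when all $x_i=(\ln2)^{1/d}$, and $\partial_1P>0$ on $\Omega$. If no radius as in the theorem exists, Lemma A.4 applies.

Choose $z\in U$ as in (LW), which is possible because such points are dense. Only the $d!$ tuples that enumerate $T$ contribute to $\partial_TP$. So $\partial_TP$ equals $\exp(\prod_{j\in T}z_j)$ times a nonzero polynomial in $(z_j)_{j\in T}$ with nonnegative integer coefficients. The second factor is a nonzero algebraic number. The $\partial_TP$ are therefore algebraically independent, and
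$$\binom{n-1}{k+1}\le N+O(n^k).\tag{2}$$
For large $n$, Lemma A.2 turns this into $s=\Omega(n^{\gamma_k})$. A small enough $c$ gives a contradiction, and also makes the statement vacuous for the remaining $n$. ∎

**Theorem 4.2.** *At width at most $cM^{\gamma_k}$, the architecture fails over $X_M$ at every large length.*

*Proof.* Choose $a_1,\dots,a_{M-1}\in[1,2]$ as in (LW), put $a_M=0$, and let $X_M=\{a_1,\dots,a_M\}$. Consider inputs that begin with $a_1$ and contain each $a_j$ with a positive frequency $\mu_j$.

A channel depends only on the tokens of its tuple. A sum or mean pooling is thus a sum over the vocabulary with coefficients $n\mu_j$ or $\mu_j$, and a max pooling is a maximum over the vocabulary. Put $\mu_j=w_j$ for $j<M$, compute $\mu_M=1-\sum_{j<M}w_j$ with one extra channel, and ignore $w_M$. Treat $n$ as one more real weight. We obtain a tame family of systems with $M$ nodes and width $s+1$.

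The classifier $\mathrm{EXP}_d$ accepts exactly when
$$P(w)=\sum_{j\in[M-1]^d}\big(\exp(a_{j_1}\cdots a_{j_d})-1\big)\,w_{j_1}\cdots w_{j_d}-1$$
is positive. We have $P(0)=-1$, and $P\ge\exp(1)-2>0$ when the nonnegative $w_1,\dots,w_{M-1}$ sum to one. So $P$ has a zero $w^*$ at which all frequencies are positive, and $\partial_1P(w^*)>0$. Let $\Omega$ be a box around $w^*$ on which all frequencies remain positive.

For $T\subseteq[2..M-1]$ of size $d$, we have $\partial_TP=d!\,(\exp(\prod_{j\in T}a_j)-1)$. These $\binom{M-2}{d}$ numbers are algebraically independent. As in the previous proof, for small $c$ the conclusion of Lemma A.4 is false. Hence there is $\varepsilon>0$ such that every pair $(\theta,n)$ misclassifies an entire $\varepsilon$-ball in $\Omega$. For large $n$, every such ball contains a point of $\frac1n\mathbb Z^M$, and this point describes an input of length $n$. ∎

### Proofs for Section 5

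**Theorem 5.1.** *The optimal total width for $\mathrm{Att}$ is $\Theta(n^{2/3})$.*

*Proof.* (1) Let $q=\lfloor n^{1/3}\rfloor$, and split the positions into $q$ blocks of size $O(n^{2/3})$. Assign each of the $q^3\le n$ triples $(A,B,C)$ of blocks to its own position.

A head whose mask leaves one entry in each row copies a prescribed token to each position. With $O(n^{2/3})$ such heads, the position of $(A,B,C)$ obtains all three blocks. For each $i\in A$, it computes the contributions of $B\times C$ to the numerator and the denominator of $\mathrm{Att}_i$. These contributions form a value vector of dimension $O(n^{2/3})$.

In the second layer, one masked head lets each $i$ average these vectors over the $q^2$ triples whose first block contains $i$. The ratio of the two coordinates that belong to $i$ is $\mathrm{Att}_i$.

(2) Suppose that an architecture of total width $s$ approximates $\mathrm{Att}$ arbitrarily well. Fix $b_n=1$ and $b_j=0$ for $j<n$. Then
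$$\sum_{j,l}\exp(a_ia_ja_l)=\exp(a_ia_n^2)\,/\,\mathrm{Att}_i,$$
and $\mathrm{Att}_i\ge n^{-2}\exp(-8)$. Add one head that copies $a_n$ to every position, and one that averages the right-hand side over $i$. The new architecture has total width $s+O(1)$. It approximates the function $P$ from the proof of Theorem 4.1 uniformly on $[0,2]^n$, to any accuracy. Since $P$ vanishes on no ball, compactness shows that $\max|P|$ over an $\varepsilon$-ball has a positive lower bound independent of the ball. So the hypothesis of Lemma A.4 holds.

It remains to improve the count in Lemma A.2. Write the transformer as a system with $k=2$ and $O(s)$ channels: the coordinates of the queries, keys, values and softmax numerators, and the softmax denominators. Its local functions are of two kinds. Some are tame functions of the variables of a single node. The others are $E_{ij}=\exp(\langle Q_i,K_j\rangle+\beta_{ij})$ or $E_{ij}$ times a coordinate of $V_j$.

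Functions of the second kind are analytic and need no cell tests. All smooth systems that arise in the proof of Lemma A.3 can therefore be taken to have this same form, with arbitrary $C^r$ single-node functions.

For such a system, the single-node terms of $L$ have $O(ns^3)$ derivatives of order at most three in total. The derivatives of the other terms are fixed integer polynomials in the $O(ns)$ values of the variables and the $O(n^2s)$ values $E_{ij}$. So Lemma A.2 holds for these systems with $N=O(ns^3+n^2s)$, and Lemmas A.3 and A.4 follow as before. Inequality (2) becomes
$$\binom{n-1}{3}=O(ns^3+n^2s),$$
which gives $s=\Omega(n^{2/3})$. ∎

### Proofs for Section 6

We use Gallai's theorem [Graham et al., 1990]: for every finite $S\subset\mathbb Z^k$ and every number of colours, each colouring of $[K]^k$ with $K$ large enough has a monochromatic subset $c+\kappa S$, where $c\in\mathbb Z^k$ and $\kappa$ is a positive integer.

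**Theorem 6.1.** *Every $k$-ary ReLU architecture fails to compute $\mathrm{RELU}_{k+1}$, over some finite vocabulary, at every large length.*

*Proof.* Let $X=\{j/K:-dK\le j\le K\}$, where $K$ will be chosen in terms of the architecture alone. An input with frequency vector $\mu\in\mathbb R^X$ is accepted by $\mathrm{RELU}_d$ exactly when the form
$$P(\mu)=\sum_{a\in X^d}\big(\mathrm{ReLU}(a_1+\dots+a_d)-1\big)\,\mu_{a_1}\cdots\mu_{a_d}$$
is positive. For a list $B=(b_1,\dots,b_l)$ over $X$, possibly with repetitions, and a form $g$, define $g_B(y)=g(\sum_iy_i\mathbf e_{b_i})$.

*Step 1: irreducibility.* For the list $(-d,0,1)$ we have
$$P_B=d\,y_3(y_2+y_3)^{d-1}-(y_1+y_2+y_3)^d.$$
Take $y_1+y_2+y_3$ as a new variable. Eisenstein's criterion at the prime $y_3$ shows that this form is irreducible. A form is irreducible if setting some of its variables to zero leaves an irreducible form, because its factors are homogeneous. Hence $P$ is irreducible, and so is $P_B$ for every list that contains $-d,0,1$.

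*Step 2: polynomials for the gates.* We consider inputs that begin with the token $1$, and we locate the decoder at the token tuple $(1,\dots,1)$. A *pattern* $\pi$ specifies, for each tuple in $X^k$, which ReLU gates are active there.

Given $\pi$, weights and a length $n$, replace active ReLUs by the identity and the others by zero. Write the poolings as sums over $X$ with coefficients $n\mu_a$ or $\mu_a$. The argument of each ReLU at each tuple, and the output, then become polynomials in $\mu$. We call them *test polynomials*. Their formal degree, in the frequencies and token values together, is at most a number $\Delta\ge1$ that depends only on the architecture. Multiply their homogeneous parts by powers of $\sum_a\mu_a$, so that they become forms of degree $\Delta$ with the same values on the simplex.

A test polynomial $g$, with pattern $\pi$ and located at a tuple $v$, has the following property.

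> $(*)$ Let $B(j)$, for $j$ in a finite set of integers, be lists of equal length that begin with $v$ and whose entries are affine in $j$. Suppose that at every $k$-tuple of list positions the value of $\pi$ is independent of $j$. Then the coefficients of $g_{B(j)}$ agree with polynomials in $j$ of degree at most $\Delta$.

Indeed, $g_{B(j)}$ is obtained by running the same ReLU-free circuit, for every $j$, on the entries of the list. For fixed $\pi$ and $v$, property $(*)$ is a set of linear conditions on $g$. It is therefore preserved by scaling and by limits.

*Step 3: divisibility.* Suppose that correct weights exist for infinitely many $n$. There are finitely many choices of a pattern, a gate and a tuple. Pass to a subsequence on which each test polynomial is either always zero or converges, after scaling to norm one. Let $\Gamma$ be the product of the limits. We claim that $P$ divides $\Gamma$.

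Suppose not. Since $P(\mathbf e_0)=-1$ and $P(\mathbf e_1)=d-1$, there is a segment in the open positive orthant with opposite signs of $P$ at its ends. Choose linear coordinates $(\tau,z)$ with $\tau$ running along the segment. By Gauss's lemma, $P$ and $\Gamma$ are coprime in $\mathbb R(z)[\tau]$. So some polynomial combination of them is a nonzero polynomial $R(z)$. Shift the segment slightly so that $R(z)\ne0$ on it. Then $\Gamma\ne0$ at a point of the segment where $P$ changes sign.

By homogeneity, there is a closed ball in the interior of the simplex on which $\Gamma$ has no zero and $P$ takes both signs. For large $n$ in the subsequence, every test polynomial has constant sign on this ball. By induction along the circuit, the actual activation pattern is constant on the ball, and so is the decision. But for large $n$ the ball contains frequency vectors of both accepted and rejected inputs. This proves the claim.

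Since $P$ is irreducible, it divides one of the limits. Call this limit $g$. It is a nonzero form of degree $\Delta$ that satisfies $(*)$ for some $\pi$ and $v$.

*Step 4: descent.* Let $B_0$ list $v$, then $-d,0,1$, and then the tokens of one monomial of $g$. For every list $B$ that extends $B_0$, the form $g_B$ is nonzero and is divisible by the irreducible form $P_B$. Let $m(B)\in[\Delta]$ be the multiplicity of this factor.

We show that every such $B$ of length at most $k+3+\Delta+d\Delta$ can be extended by $d$ tokens so that $m$ decreases. Doing this $\Delta$ times, starting from $B_0$, gives a contradiction.

For $c\in[K]^k$, let $B[c]$ be $B$ followed by the $d$ *new* tokens
$$-\frac{c_1+\dots+c_k}{K},\ \frac{c_1}K,\ \dots,\ \frac{c_k}K,$$
which we number $0,\dots,k$. Colour $c$ by the values of $\pi$ at all $k$-tuples of positions of $B[c]$, together with the signs of the token sums at all $d$-tuples of positions. The number of colours is bounded in terms of the architecture.

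Put $H=\Delta^2+2\Delta$. By Gallai's theorem, for $K$ large enough in terms of the architecture, there are $c$ and $\kappa\ge1$ such that all points $c+j\kappa\mathbf e_i$, with $|j|\le H$ and $i\in[k]$, lie in $[K]^k$ and have the same colour.

Let $B(j)$ be $B[c]$ with new token $0$ decreased by $j\kappa/K$. It agrees with $B[c]$ outside new position $0$, and with $B[c+j\kappa\mathbf e_i]$ outside new position $i$. So any tuple of positions that omits a new position has the same value of $\pi$, or the same sign of its sum, for all $|j|\le H$.

Every $k$-tuple omits a new position. By $(*)$, we get $g_{B(j)}=G(j)$ for a form $G(j)$ whose coefficients are polynomials in $j$ of degree at most $\Delta$. The only $d$-tuples that omit no new position are the orderings of the new positions, and their token sum is $-j\kappa/K$. With $z_0,\dots,z_k$ denoting the new variables, it follows that
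$$P_{B(j)}=\begin{cases}A(j)&0\le j\le H,\\ A'(j):=A(j)-d!\,\dfrac{j\kappa}{K}\,z_0\cdots z_k&-H\le j\le0,\end{cases}$$
where the coefficients of $A(j)$ are affine in $j$.

Put $m=m(B)$, and suppose that $m(B(j))\ge m$ for all $|j|\le H$. Let $y$ be the variable of a token $-d$ in $B_0$. In both $A(j)$ and $A'(j)$, the coefficient of $y^d$ is $-1$. Divide $G(j)$ by $A(j)^m$ as polynomials in $y$. There are at most $\Delta+1$ division steps, and each raises the degree in $j$ by at most $m\le\Delta$. So the remainder has degree at most $H$ in $j$. It vanishes at $j=0,\dots,H$, and hence it vanishes identically. The same argument at $j=-H,\dots,0$ shows that $A'(j)^m$ divides $G(j)$ for all $j$.

The forms $A(1)$ and $A'(1)$ are different, and both become $P_B$ when the new variables are set to zero. They are therefore irreducible and not proportional. Hence $A(1)^mA'(1)^m$ divides $G(1)=g_{B(1)}$. Setting the new variables to zero shows that $P_B^{2m}$ divides $g_B$, contrary to the definition of $m\ge1$.

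Thus $m(B(j))<m(B)$ for some $j$, which completes the descent. ∎
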